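# A Known Horizon Is Worth a Factor of the Dimension in Offline-to-Online Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a $d$-dimensional linear bandit holds an offline dataset and may trail its mean reward by at most $\varepsilon$ per round on average. The LinOtO algorithm of Chandak, Kitamura and Tan (2026) meets this requirement at every round, although its performance metric asks for it only at the horizon $n$. We determine how much this can cost. We construct an instance whose minimax regret, capped at $n$, is $\tilde\Theta(d\sqrt n+d^2/\varepsilon)$ under the every-round requirement and $\tilde\Theta(d\sqrt n+d/\varepsilon)$ under the final-round requirement. We also find its minimax regret for every intermediate number of permitted violations. We then show that no instance has a larger gap. For every action set and offline design, a final-round policy can be converted into an every-round policy, up to a polylogarithmic additive slack, with only $\tilde O(d)$ times its regret.

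## 1 Introduction

An offline-to-online learner is judged by its regret $R_n$ against the best action and its regret $R_n^{\rm off}$ against the mean reward of its $m$ offline samples. For linear bandits, Chandak et al. (2026a) control both with an exploration budget. Their algorithm LinOtO has $R_n^{\rm off}\le\varepsilon n$ with $\varepsilon=2(\alpha+2)S$, where $\alpha$ is a tuning parameter and $S=\tilde\Theta(d/\sqrt m)$. Its bound on $R_n$ is a LinUCB term plus the cost of accumulating the budget.

LinOtO spends only what it has already saved, so it satisfies $R_t^{\rm off}\le\varepsilon t$ at every round $t$. A learner who knows $n$ could instead borrow, falling behind temporarily and recovering by round $n$. In multi-armed conservative bandits, borrowing does not improve the minimax rate (Wu et al., 2016). Existing offline-to-online algorithms likewise handle unknown horizons by doubling, at almost no cost.

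We show that in linear bandits borrowing can reduce regret by a factor of $d$, and by no more, up to logarithms. The gap arises because a learner can establish that an improvement exists long before it can locate one. That knowledge makes it safe to borrow, but earns nothing that could be saved.

Theorem 1 gives matching bounds on an instance built around this effect, for every number of rounds that may be spent in debt. Theorem 2 gives the converse for every action set and offline design. It extracts exploration distributions from an arbitrary final-round policy by simulation, and uses them to find an improvement without borrowing.

## 2 Related Work

**Warm starts from offline data.** Vijayan et al. (2026) and Chandak et al. (2026b) obtain sharp regret bounds in several coverage regimes, with no constraint on $R_n^{\rm off}$. Sentenac et al. (2025) study both regrets in multi-armed bandits. There, an unknown horizon changes their bound on $R_n^{\rm off}$ by at most a factor of two.

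**Conservative exploration.** Wu et al. (2016) treat the every-round constraint in multi-armed bandits. Their lower bound, which is close to that of Lattimore (2015), uses only the final round. For linear bandits without offline data, the every-round rate is $d\sqrt n+d^2/\varepsilon$ in our notation (Kazerouni et al., 2017; Yang et al., 2022). Our saving strategy follows the budget-first scheme of Wu et al. and Yang et al.

**Hints and value estimation.** The closest work is that of Cutkosky et al. (2022). On the unit ball, they show that the optimal product of regret and final-round regret against a hint is $\tilde\Theta(dn)$, which corresponds to the rate $d/\varepsilon$. They estimate a norm and then decide whether to start a standard bandit algorithm, and Algorithm 1 adopts this template. That values can be easier to learn than actions is also studied by Kong et al. (2020), Maiti et al. (2026) and Meisami (2026).

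The rates $d/\varepsilon$ and $d^2/\varepsilon$ have thus both appeared, for different problems. To our knowledge, their separation on one instance, the curve between them, and the universal conversion are new.

**Techniques.** Our lower bounds use Assouad's and Le Cam's methods. Pairing an online estimator with a design tailored to its estimate follows Degenne et al. (2019) and Foster et al. (2021). The reweighting in Proposition 2 resembles resilience arguments in robust statistics (Steinhardt et al., 2018). Proposition 3 is a variant of play-the-winner sampling (Zelen, 1969).

## 3 Problem Setting

**Notation.** We write $\|x\|_M^2=x^\top Mx$. For a distribution $p$ over actions, $V(p)=\sum_a p(a)aa^\top$. The letters $c,C$ denote positive absolute constants that may vary between uses, and $1/0=\infty$.

### 3.1 Linear Bandits with Offline Data

An *instance* is a finite action set $\mathcal A\subset\mathbb R^d$ together with fixed offline counts $(m_a)$, both known to the learner. Let $m=\sum_a m_a$. We assume that $V_0=\sum_a m_aaa^\top$ is invertible, and write $\hat\theta_0$ for the offline least-squares estimate.

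**Assumption 1 (Environment).** Offline and online rewards of action $a$ are independent draws from a distribution with mean $\mu_a=\langle\theta_*,a\rangle$ and $1$-subgaussian noise. The parameter lies in
$$\Theta=\{\theta:|\langle\theta,a\rangle|\le1\text{ for all }a\in\mathcal A\}.$$

Chandak et al. (2026a) take means in $[0,1]$. Theorem 1 holds under either convention. Theorem 2 uses the symmetry of $\Theta$.

### 3.2 Performance Metrics

With $\mu_*=\max_a\mu_a$ and $\mu_{\rm off}=\sum_a m_a\mu_a/m$, let
$$R_t=\sum_{s\le t}(\mu_*-\mu_{A_s}),\qquad R_t^{\rm off}=\sum_{s\le t}(\mu_{\rm off}-\mu_{A_s}).$$
Put $x_p=\sum_a(p(a)-m_a/m)a$ and $G(\theta)=\max_p\langle\theta,x_p\rangle$. The function $G$ is the largest available gain over the offline reference. It is nonnegative, convex and positively homogeneous. Writing $G_*=G(\theta_*)$, we have
$$R_t=tG_*+R_t^{\rm off}.\tag{1}$$

Round $t$ is a *violation* if $R_t^{\rm off}>\varepsilon t$. Fix $n\ge2$ and a failure probability $\delta\le1/100$. A policy is **$(\varepsilon,H)$-safe with regret $R$** if, in every environment, the following hold together with probability at least $1-\delta$:

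- $R_n\le R$;
- round $n$ is not a violation;
- at most $H$ rounds are violations.

Let $R_n^\star(\varepsilon,H)$ be the infimum of the achievable $R$. The every-round requirement is $H=0$, and the final-round requirement is $H=n$.

## 4 Method

### 4.1 The Ramp Instance

Fix $m\ge d\ge3$ and an integer $J\ge1$, and put $r=d-2$ and $\xi=1/(500J)$. Let $\mathcal U$ be a finite symmetric $\xi$-net of the unit sphere of $\mathbb R^r$ that contains $\{\pm r^{-1/2}\}^r$ and the standard basis. The actions are
$$a_\circ=(1,0,0),\qquad a_{j,u}=(1,\,-2^{-j}\rho_j,\;2^{-j}u),\qquad \rho_j=2-j/J,$$
for $0\le j\le J$ and $u\in\mathcal U$. The offline data contain one sample of each of $a_{0,e_1},\dots,a_{0,e_r},a_{0,-e_1}$, and $m-d+1$ samples of $a_\circ$. These actions span $\mathbb R^d$.

Write $\theta_*=(\mu_\circ,\tau,w)$ and $h=\max_{u\in\mathcal U}\langle w,u\rangle$. The best gain over $a_\circ$ is
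$$G_\circ=\mu_*-\mu_\circ=\max\Big\{0,\ \max_j2^{-j}(h-\rho_j\tau)\Big\}.$$
We view $\tau$ as a toll for leaving $a_\circ$. With only the level $j=0$, the gain would be $(h-2\tau)_+$, which is sensitive to small relative errors in $h$. The slowly decreasing tolls $\rho_j\tau$ remove this sensitivity.

We always take $4d/m\le\varepsilon\le1$ on this instance, which includes every LinOtO tolerance below one. Then $|\mu_{\rm off}-\mu_\circ|\le\varepsilon/2$, so the *debt* $D_t=\sum_{s\le t}(\mu_\circ-\mu_{A_s})$ satisfies
$$|R_t^{\rm off}-D_t|\le\varepsilon t/2.\tag{2}$$

The gain can be estimated within a constant factor at a cost linear in $d$. The proof is in Appendix A.

**Proposition 1 (Valuation).** Let $\Delta\in[2^{-J},1]$ and $\sigma=\max\{h,|\tau|,\Delta\}$. Every action satisfies $|\mu_a-\mu_\circ|\le3\sigma$. There is a procedure that, given $\Delta$, stops at some round $t_0$ and returns $\hat G$ such that, with probability at least $1-\delta/2$,

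1. $D_t\le\varepsilon t/2$ for all $t\le t_0$;
2. $\sigma t_0=\tilde O(d/\varepsilon+d/\Delta)$;
3. $\hat G\le G_\circ\le12\max\{\hat G,\Delta\}$.

On this instance, $\tilde O$ hides polynomial factors in $J$ and $\log(1/\delta)$. One may take $J=\lceil\log_2n\rceil$.

### 4.2 Exploration on Arbitrary Instances

Let $M_p=V_0+nV(p)$. A final-round policy supplies a distribution for each hypothesis $\theta$ with two properties. The distribution is costly only when it is informative about the error in $\theta$. It is also informative whenever $\theta$ overlooks a large gain.

**Proposition 2 (Designs).** Suppose that $\delta\le1/(12\log_2^2(8n))$, that $1/n\le\varepsilon\le R/n$, and that some policy $\pi$ is $(\varepsilon,n)$-safe with regret $R$. For each $\theta\in\frac13\Theta$ there is a distribution $p=\mathsf p(\theta)$ such that, for all $v\in\frac23\Theta$,

(a) $-\langle\theta+v,x_p\rangle\le(\varepsilon+G(\theta))(1+\|v\|_{M_p}^2)$;

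(b) if $\|v\|_{M_p}^2<1/2$, then $G(\theta+v)\le R/n+\varepsilon+2G(\theta)$.

Sampling independently from a distribution can cause violations through random fluctuation alone. We therefore play distributions in *steps* of three rounds. Put $\ell=\log(n/\delta)\ge5$ and $Y=4\sqrt\ell$. A step with distribution $q$ draws $a,a'\sim q$ independently, plays both, and observes rewards $X,X'$. It then plays $a$ with probability $\frac12(1+\operatorname{clip}_{[-1,1]}((X-X')/Y))$, and $a'$ otherwise.

**Proposition 3 (Steps).** For adaptively chosen $q_1,q_2,\dots$, with probability at least $1-\delta/4$,
$$R^{\rm off}_{3s}\le-3\sum_{i\le s}\langle\theta_*,x_{q_i}\rangle+C\ell^{3/2}\qquad\text{for all }s\le n.$$

Both propositions are proved in Appendix C.

### 4.3 Algorithms

On the ramp instance, actions and parameters have norm at most $3$. Hence, with probability at least $1-\delta/2$, LinUCB has regret at most $\kappa\sqrt N$ after $N$ rounds, simultaneously for all $N\le n$, where $\kappa=Cd\ell\ge1$ (Abbasi-Yadkori et al., 2011, Theorem 3). Both algorithms below halt at round $n$.

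**Algorithm 1 (Save or borrow, for the ramp instance).**

1. Set $\Delta=n^{-1/2}$ in *save* mode and $\Delta=\kappa\sqrt{2/H}$ in *borrow* mode. Obtain $t_0$ and $\hat G$ from Proposition 1.
2. If $\hat G<\Delta$, or if the mode is borrow and $t_0>n/2$, play $a_\circ$ until the end.
3. In save mode, play $a_\circ$ for $\lceil\kappa^2/(\varepsilon\hat G)\rceil$ rounds.
4. Run a fresh copy of LinUCB.

The second algorithm maintains a fallback distribution $p$ with certified gain $g$. It repeatedly tries to refute the hypothesis that the best gain is at most $2g+\varepsilon$. Put
$$\beta=40d\ell^2,\qquad \Theta_0=\{\theta\in\Theta:\|\theta-\hat\theta_0\|_{V_0}^2\le\beta\}.$$
If $\Theta_0$ is empty, the algorithm plays arbitrarily.

**Algorithm 2 (Conversion of a policy $\pi$ as in Proposition 2).**

1. Set $p=(m_a/m)_a$, $g=0$ and $T=1$.
2. While $gT<R$, make the following *attempt*.
   - Take $T$ saving steps with $p$.
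   - Set $K=\{\theta\in\Theta_0:G(\theta)\le2g+\varepsilon\}$, $\gamma=100\beta n/T$ and $L_0=0$.
   - For $i=1,\dots,T$:
     - Let $\mathcal C=\{\theta\in\Theta_0:L_{i-1}(\theta)\le\min_{\Theta_0}L_{i-1}+\beta\}$.
     - If $\mathcal C\cap K=\emptyset$, set $g\leftarrow2g+\varepsilon$ and $p\leftarrow\arg\max_q\min_{\theta\in\mathcal C}\langle\theta,x_q\rangle$, and end the attempt.
     - Let $\theta_i$ be the mean of the density on $K$ proportional to $\exp(-L_{i-1}/(2Y^2))$, and let $p_i=\mathsf p(\theta_i/\gamma)$.
     - Take a probing step with $q_i=(1-\frac1{4\gamma})p+\frac1{4\gamma}p_i$.
     - From its first action and reward $(a_i,X_i)$, set $f_i(\theta)=(X_i-\langle\theta,a_i\rangle)^2$ and $L_i=L_{i-1}+f_i$.
   - If all $T$ probing steps were taken, double $T$.
3. Take $T$ steps with $p$. Then start $\pi$ from its first round, with the original offline data.

Densities on $K$ are taken with respect to Lebesgue measure on its affine hull.

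## 5 Regret Analysis

### 5.1 Regret on the Ramp Instance

When the toll and the gain are both of order $\tau$, detecting the gain costs debt of order $d/\tau$. Locating a profitable action costs debt of order $d^2/\tau$. The second debt must either fit within the budget or be repaid in about $H$ rounds. Appendix B proves that these costs determine the minimax regret.

**Theorem 1.** On the ramp instance, let $2\le n\le2^J$, $4d/m\le\varepsilon\le1$ and $0\le H\le n$. Then $c\Psi\le R_n^\star(\varepsilon,H)\le\tilde O(\Psi)$, where
$$\Psi=\min\Big\{n,\ \ d\sqrt n+\frac{d^2}{\varepsilon},\ \ \frac d\varepsilon+\frac{dn}{\sqrt H}\Big\}.$$
In particular, if $d^2/\varepsilon\le n\le1/\varepsilon^2$, then
$$R_n^\star(\varepsilon,0)=\tilde\Theta(d^2/\varepsilon),\qquad R_n^\star(\varepsilon,n)=\tilde\Theta(d/\varepsilon).$$

**Remark 1 (Comparison with LinOtO).** Take $\varepsilon\asymp d/\sqrt m$, the LinOtO tolerance for constant $\alpha$ and $\delta$, and let $d\sqrt m\lesssim n\lesssim m/d^2$. Every algorithm that keeps this guarantee at all rounds has worst-case regret $\Omega(d\sqrt m)$, whatever its confidence sets or fallback action. The same guarantee on $R_n^{\rm off}$ alone permits regret $\tilde O(\sqrt m)$, and this is optimal.

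**Remark 2 (Unknown horizon).** Suppose that each fixed round is a violation with probability at most $\delta'\le1/400$, and that $\mathbb P(R_n>R)\le\delta'$. By Markov's inequality, the policy is $(\varepsilon,200\delta'n)$-safe with failure probability $1/100$. Hence
$$R\ge c\min\{n,\ d^2/\varepsilon,\ d\sqrt{n/\delta'}\}.$$
For $\delta'\le1/n$ the last term is inactive. So the separation persists even if an unknown-horizon policy is only required to succeed at each horizon separately.

### 5.2 Regret on Arbitrary Instances

Within an attempt of Algorithm 2, the estimates $\theta_i$ have total squared prediction error $\tilde O(d)$. Proposition 2(a) then bounds the cost of probing by the amount just saved. If the attempt runs to completion, Proposition 2(b) shows that $G_*=\tilde O(dR/T)$, so little has been lost by waiting. Appendix D gives the proofs.

**Theorem 2.** Consider any instance, any $\varepsilon\ge0$, and $\delta\le1/(12\log_2^2(8n))$. Suppose that some policy is $(\varepsilon,n)$-safe with regret $R$. Then there is a policy that, in every environment, satisfies with probability at least $1-2\delta$
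$$R_t^{\rm off}\le\varepsilon t+C\ell^{3/2}\quad\text{for all }t\le n,\qquad R_n\le Cd\ell^3(R+1).$$

**Corollary 1 (One policy for all horizons).** Let $R(\cdot)$ be nondecreasing. Suppose that for each $n\ge2$ some policy is $(\varepsilon,n)$-safe with regret $R(n)$ and failure probability $\delta/(12\log_2^2(8n))$. Then a single policy satisfies, with probability at least $1-\delta$ and for all $n\ge2$,
$$R_n^{\rm off}\le\varepsilon n+\tilde O(1),\qquad R_n\le\tilde O(d)\,(R(n)+1),$$
where $\tilde O$ hides only powers of $\log(n/\delta)$.

**Remark 3 (The factor $d$ is optimal).** An additive slack $b$ does not remove the separation. On the ramp instance, Lemma 1 below still gives regret at least $cn\min\{1,d^2/(\varepsilon n+b)\}$. In the range $d^2/\varepsilon\le n\le1/\varepsilon^2$, this is $\tilde\Omega(d)\,R_n^\star(\varepsilon,n)$ for polylogarithmic $b$.

## 6 Conclusion

Up to logarithms, $d$ is the largest factor by which a known horizon can reduce minimax regret under an offline-reference constraint. Our results are statistical. Algorithm 2 is not computationally efficient, and the ramp instance has exponentially many actions. We leave open whether the factor $d$ in Theorem 2 can be replaced by $\min\{d,\log|\mathcal A|\}$.

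## Appendix A: Proof of Proposition 1

Write $\mu_{j,u}$ for the mean of $a_{j,u}$. The identities
$$\langle w,u\rangle=\tfrac12(\mu_{0,u}-\mu_{0,-u}),\qquad \tau=\tfrac14(2\mu_\circ-\mu_{0,u}-\mu_{0,-u})\tag{3}$$
give $\sigma\le1$. Also $|\mu_a-\mu_\circ|\le h+2|\tau|\le3\sigma$, and the net property gives $(1-\xi)\|w\|\le h\le\|w\|$.

**Estimation at a scale $z\ge\sigma$.** Draw $u_1,\dots,u_k$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. By Achlioptas (2003), $\frac rk\sum_i\langle w,u_i\rangle^2$ lies in $(1\pm\xi)\|w\|^2$ except with probability $2e^{-k\xi^2/8}$. Take $k=\lceil C\xi^{-2}\log(J/\delta)\rceil$.

Play $a_\circ$ and each $a_{0,\pm u_i}$ for $\lceil Cr(\xi z)^{-2}\log(kJ/\delta)\rceil$ rounds. This takes $N_z=\tilde O(d/z^2)$ rounds in total. Except with probability $\delta/(2J+2)$, the projection bound holds and all empirical means have error at most $\xi z/\sqrt r$.

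Use (3) to form estimates $\hat y_i$ of $\langle w,u_i\rangle$ and $\hat\tau$ of $\tau$, and set $\hat h=(\frac rk\sum_i\hat y_i^2)^{1/2}$. Since $\|w\|\le2z$,
$$|\hat h-h|\le\xi z+2\xi\|w\|\le5\xi z,\qquad|\hat\tau-\tau|\le\xi z.\tag{4}$$

**The procedure.** For $z=1,\frac12,\frac14,\dots$, play $a_\circ$ for $\lceil6zN_z/\varepsilon\rceil$ rounds and then estimate at scale $z$. Continue if $\max\{\hat h,|\hat\tau|,\Delta\}\le z/4$. Otherwise return
$$\hat G=\max\Big\{0,\ \max_j2^{-j}(\hat h-\rho_j\hat\tau-7\xi z)\Big\}.$$
There are at most $J+1$ phases. Under (4), continuing implies $\sigma\le z/2$, and stopping implies $\sigma\ge z/8$. By induction and a union bound, with probability at least $1-\delta/2$ every phase has $z\ge\sigma$ and satisfies (4). We work on this event.

**Claims 1 and 2.** Estimation adds at most $3zN_z$ to the debt, and the preceding wait raises $\varepsilon t/2$ by at least that amount. This proves claim 1. Summing phase lengths over $z\ge\sigma$ gives $t_0=\tilde O(d/\sigma^2+d/(\sigma\varepsilon))$, which proves claim 2.

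**Claim 3.** By (4), $\hat G\le G_\circ$. In the last phase $14\xi z\le\sigma/(4J)$, so
$$\hat G\ge2^{-j}\big(h-\rho_j\tau-\sigma/(4J)\big)\quad\text{for every }j.$$
There are three cases.

- If $\sigma=\Delta$, then $G_\circ\le3\Delta$.
- If $\sigma>\Delta$ and $\tau\le\sigma/4$, then $\sigma$ equals $h$ or $-\tau$, so $h-2\tau\ge\sigma/2$. Level $0$ gives $\hat G\ge\sigma/4\ge G_\circ/12$.
- If $\tau>\sigma/4$, we may assume that $G_\circ>0$ and that it is attained at level $j$. If $j=J$, then $G_\circ\le2^{-J}\le\Delta$. Otherwise level $j+1$ gives
$$\hat G\ge2^{-j-1}\big(h-\rho_j\tau+\tau/J-\sigma/(4J)\big)\ge G_\circ/2.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

### B.1 Upper bound

By (2), a round with $D_t\le\varepsilon t/2$ is not a violation. Always playing $a_\circ$ therefore achieves regret at most $2n$ with no violations.

For the other two terms, work on the events of Proposition 1 and of the LinUCB bound. Valuation has regret at most $6\sigma t_0$. If $\hat G<\Delta$, the remaining rounds add regret at most $12n\Delta$ and no debt. If LinUCB is started, its first $N$ rounds add debt at most
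$$\kappa\sqrt N-N\hat G.\tag{5}$$

**Save mode.** The quantity (5) is at most $\kappa^2/(4\hat G)$, which the wait in line 3 covers. So there are no violations. Since $G_\circ\le12\hat G$, the wait has regret at most $12\kappa^2/\varepsilon+2$. The total is $\tilde O(d\sqrt n+d^2/\varepsilon)$.

**Borrow mode.** We may assume $\Delta\le1$, since otherwise $2n=\tilde O(dn/\sqrt H)$. Note that $\Delta\ge n^{-1/2}\ge2^{-J}$. The quantity (5) is nonpositive for $N\ge\kappa^2/\Delta^2=H/2$, so there are at most $H$ violations. Round $n$ is not among them, because $n-t_0\ge n/2\ge H/2$.

If LinUCB is skipped because $t_0>n/2$, the remaining regret is at most $nG_\circ\le6\sigma t_0$. In all cases the total is
$$\tilde O(d/\varepsilon+d/\Delta+n\Delta+d\sqrt n)=\tilde O(d/\varepsilon+dn/\sqrt H).$$

### B.2 Lower bound

Take standard Gaussian noise, $\mu_\circ=1/2$, $0<\tau\le1/12$, and $w=4\tau\omega/\sqrt r$ with $\omega$ uniform on $\{\pm1\}^r$. All means lie in $[0,1]$, and $G_\circ\ge2\tau$.

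Let $y_t\in\mathbb R^r$ be the last block of $A_t$. Put $E_t=\sum_{s\le t}\|y_s\|$ and $Z_t=\sum_{s\le t}y_s$. Since $\rho_j\ge1$ and $\|w\|=4\tau$,
$$D_t\ge\tau E_t-\langle w,Z_t\rangle,\qquad R_n=nG_\circ+D_n\ge2\tau n-3\tau E_n.\tag{6}$$

Suppose the interaction is stopped no later than the first round with $E_t>N$. Then the sum of $\|y\|^2$ over all observed samples, offline ones included, is at most
$$(N+1)+(r+1)\le N+3r.\tag{7}$$
We use the divergence decomposition for stopped histories, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac12\mathbb E_\theta\sum\langle\theta-\theta',A\rangle^2$, where the sum runs over observed samples (Lattimore and Szepesvári, 2020, Chapter 15).

**Lemma 1 (Locating a gain).** Let $n\ge12$, $H\le n/1200$ and $0\le B\le R$. Suppose that in every environment with means in $[0,1]$, with probability at least $0.99$, we have $R_n\le R$ and $D_t\le B$ for all but $H$ rounds. Then
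$$R\ge cn\min\{1,\ r^2/B,\ r/\sqrt H\}.$$

*Proof.* Set $\tau=10^{-6}\min\{1,r^2/B,r/\sqrt H\}$ and $N_0=\lfloor2B/\tau+100H\rfloor+1$. Then
$$\tau^2(2N_0+3r)\le r^2/160^2.\tag{8}$$
For $N\in\{N_0+1,\dots,2N_0\}$, let $\mathcal E_N=\{E_n\ge N\}$. Let $t_N$ be the first round with $E_t\ge N$, or $n$ if there is none. Increments of $E_t$ are at most one, so distinct levels are reached at distinct rounds. Averaging over the levels gives an $N$ with
$$\mathbb P(\mathcal E_N,\ D_{t_N}>B)\le0.01+H/N_0\le0.02.\tag{9}$$

Let $\mathcal F$ be the history through round $t_N$. We first show that it reveals little about $w$. By Jensen's and Pinsker's inequalities,
$$\mathbb E\big[\mathbb E[\omega_i\mid\mathcal F]^2\big]\le2I(\omega_i;\mathcal F\mid\omega_{-i})\le\frac{16\tau^2}{r}\,\mathbb E\sum\langle y,e_i\rangle^2.$$
The second inequality bounds the mutual information by the average divergence to the law in which $w_i$ is replaced by zero. Summing over $i$ and using (7) and (8),
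$$\mathbb E\big\|\mathbb E[w\mid\mathcal F]\big\|^2\le(16\tau^2/r)^2(N+3r)\le(\tau/10)^2.$$

On $\mathcal E_N$, define $W=\langle w,Z_{t_N}\rangle/E_{t_N}$. The vector $\mathbf 1_{\mathcal E_N}Z_{t_N}/E_{t_N}$ is $\mathcal F$-measurable and has norm at most one, so $\mathbb E[W\mathbf 1_{\mathcal E_N}]\le\tau/10$.

On the other hand, $W\ge-4\tau$ always. If $D_{t_N}\le B$, then (6) gives $W\ge\tau-B/N\ge\tau/2$. With (9),
$$\frac\tau{10}\ge\frac\tau2\,\mathbb P(\mathcal E_N)-0.02\cdot\frac{9\tau}2,$$
so $\mathbb P(\mathcal E_N)\le0.38$. Hence, with positive probability, both $E_n<2N_0$ and $R_n\le R$. By (6),
$$R\ge2\tau n-12B-600\tau H-6\tau\ge\tau n-12R.\qquad\blacksquare$$

**Lemma 2 (Detecting a gain).** Let $0\le B\le R$. Suppose that in every environment with means in $[0,1]$, with probability at least $0.99$, we have $R_n\le R$ and $D_n\le B$. Then $R\ge cn\min\{1,r/B\}$.

*Proof.* Set $\tau=\min\{1,r/B\}/100$, and stop as soon as $E_t>B/\tau$. Under the law $\mathbb P_0$ with $w=0$, we have $D_n\ge\tau E_n$, so $\mathbb P_0(E_n\le B/\tau)\ge0.99$. By (7), the stopped laws satisfy
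$$\mathbb E_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le8\tau^2(B/\tau+3r)/r\le1/2.$$
By Pinsker's inequality, some $\omega$ has $\mathbb P_\omega(E_n\le B/\tau)\ge0.49$. Then (6) gives $R\ge2\tau n-3B\ge2\tau n-3R$. $\blacksquare$

Now take an $(\varepsilon,H)$-safe policy with regret $R$, and note that $r\ge d/3$. On its success event, $D_t\le R_t\le R$ at every round. By (2), also $D_t\le B:=\min\{R,3\varepsilon n/2\}$ at every round that is not a violation. We obtain three bounds.

- Lemma 2 gives $R\ge c\min\{n,d/\varepsilon\}$.
- Lemma 1 with $(R,0)$ in place of $(B,H)$ gives $R\ge c\min\{n,d\sqrt n\}$.
- Lemma 1 gives $R\ge c\min\{n,d^2/\varepsilon,dn/\sqrt H\}$.

If $n<12$, the first bound implies the other two. If $H>n/1200$, the second implies the third. So all three hold in every case. The sum of the three minima is at least $\Psi$. $\blacksquare$

## Appendix C: Designs and Steps

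### C.1 Proof of Proposition 2

Simulate $\pi$, including its offline data, with parameter $\theta$ and standard Gaussian noise. Let $\hat p$ be the empirical distribution of its $n$ online actions, and let $\hat M=M_{\hat p}$. Call $\hat p$ *good for* $\theta'$ if
$$\langle\theta',x_{\hat p}\rangle\ge\max\{-\varepsilon,\ G(\theta')-R/n\}.$$
By hypothesis, this has $\mathbb P_{\theta'}$-probability at least $1-\delta$ for every $\theta'\in\Theta$.

**Change of measure.** For $v\in\frac23\Theta$, let $\mathcal B(v)$ be the event that $\|v\|_{\hat M}\le1$ and $\hat p$ is not good for $\theta+v$. With $\eta$ denoting the noise under $\theta+v$, and the sum running over all offline and online samples,
$$\Big(\frac{d\mathbb P_\theta}{d\mathbb P_{\theta+v}}\Big)^2=\exp\Big(-2\sum\langle v,A\rangle\eta-2\|v\|_{\hat M}^2\Big)\exp\big(\|v\|_{\hat M}^2\big).$$
The first factor has mean one under $\mathbb P_{\theta+v}$. The second is at most $e$ on $\mathcal B(v)$. By Cauchy–Schwarz,
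$$\mathbb P_\theta(\mathcal B(v))\le\sqrt{e\delta}<\frac1{2\log_2(8n)}\le\frac18.\tag{10}$$

**Property (a) for a fixed $v$.** Put $k=\lceil\log_2(2n)\rceil$ and $\lambda=\varepsilon+G(\theta)$. Let $\mathcal G_v$ be the event that none of $\mathcal B(2^{-i}v)$, $0\le i\le k$, occurs. It is determined by $\hat p$, and has probability at least $1/2$ by (10). We claim that $\hat p$ satisfies (a) on $\mathcal G_v$.

If $\|v\|_{\hat M}>2^k$, the right side of (a) is at least $2$ because $\varepsilon\ge1/n$, while the left side is at most $2$. Otherwise, let $s$ be the least of $1,2,\dots,2^k$ with $s\ge\|v\|_{\hat M}$. Then $s\le1+\|v\|_{\hat M}^2$ and $\hat p$ is good for $\theta+v/s$. Therefore
$$\langle\theta+v,x_{\hat p}\rangle=s\langle\theta+v/s,x_{\hat p}\rangle-(s-1)\langle\theta,x_{\hat p}\rangle\ge-s\lambda,$$
which proves the claim.

**Property (a) for all $v$.** The variable $\hat p$ takes finitely many values. Let $\mathcal Q$ be the compact convex set of laws $Q$ for $\hat p$ with $Q\le2\mathbb P_\theta$, and let $p_Q=\mathbb E_Q\hat p$. The function
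$$F(Q,v)=-\langle\theta+v,x_{p_Q}\rangle-\lambda\big(1+\|v\|_{M_{p_Q}}^2\big)$$
is continuous, affine in $Q$ and concave in $v$. For each $v$, conditioning on $\mathcal G_v$ gives a $Q\in\mathcal Q$ with $F(Q,v)\le0$. By the minimax theorem, a single $Q\in\mathcal Q$ works for all $v$. Take $p=p_Q$.

**Property (b).** If $\|v\|_{M_p}^2<1/2$, Markov's inequality gives $Q(\|v\|_{\hat M}\le1)\ge1/2$. Hence $\mathbb P_\theta(\|v\|_{\hat M}\le1)\ge1/4$. By (10), some value of $\hat p$ is good for both $\theta+v$ and $\theta-v$. For this value,
$$G(\theta+v)-R/n\le\langle\theta+v,x_{\hat p}\rangle=2\langle\theta,x_{\hat p}\rangle-\langle\theta-v,x_{\hat p}\rangle\le2G(\theta)+\varepsilon.$$

Finally, the pairs $(\theta,p)$ satisfying (a) and (b) form a compact set, so $\mathsf p$ can be chosen measurable. $\blacksquare$

### C.2 Proof of Proposition 3

Condition on the past before a step. Let $\bar\mu$ and $\nu$ be the mean and variance of $\mu_a$ under $q$. Let $U$ be the sum of the means of the three actions played, minus $3\bar\mu$. Then $|U|\le6$. Also $|U|\le2|\mu_a-\bar\mu|+2|\mu_{a'}-\bar\mu|$, so $\mathbb EU^2\le16\nu$.

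Given $a$ and $a'$, let $\phi$ be the mean of the clipped variable. Since $Y-2\ge3\sqrt\ell$,
$$\Big|\phi-\frac{\mu_a-\mu_{a'}}Y\Big|\le\frac1Y\int_{3\sqrt\ell}^\infty2e^{-s^2/4}\,ds\le\frac1n.$$
Thus $\mathbb EU=\frac12\mathbb E[\phi\,(\mu_a-\mu_{a'})]\ge\nu/Y-1/n$.

Take $\lambda=1/(16Y)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-\lambda U}\le1-\lambda\nu/Y+\lambda/n+16\lambda^2\nu\le e^{\lambda/n}.$$
By Ville's inequality, with probability at least $1-\delta/4$, $\sum_{i\le s}U_i\ge-1-16Y\log(4/\delta)$ for all $s\le n$. The result follows from $R_{3s}^{\rm off}=-3\sum_{i\le s}\langle\theta_*,x_{q_i}\rangle-\sum_{i\le s}U_i$. $\blacksquare$

## Appendix D: Analysis of the Conversion

### D.1 Proof of Theorem 2

Replace $R$ by $R+1$, and then replace $\varepsilon$ by $\max\{1/n,\min\{\varepsilon,R/n\}\}$. The hypothesis still holds, because $R_n^{\rm off}\le R_n$. The quantity $\varepsilon t$ increases by at most one. So we may assume $1/n\le\varepsilon\le R/n$ and run Algorithm 2. Every attempt has $T\le n$, and hence $\gamma\ge100\beta$.

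**Concentration.** We work on the intersection of the following four events, each of which fails with probability at most $\delta/4$.

(i) The conclusion of Proposition 3 holds.

(ii) $\theta_*\in\Theta_0$. This follows from the fixed-design bound $\|\hat\theta_0-\theta_*\|_{V_0}^2\le8d\log6+8\log(4/\delta)$ (Lattimore and Szepesvári, 2020, Equation 20.3).

(iii) Every online noise term has magnitude at most $3\sqrt\ell$. Then every $f_i$ is at most $Y^2$ on $\Theta$, and is therefore $1/(2Y^2)$-exp-concave there.

(iv) In every attempt and for every $s$,
$$\sum_{i\le s}\|\theta_i-\theta_*\|_{V(q_i)}^2\le4\sum_{i\le s}\big(f_i(\theta_i)-f_i(\theta_*)\big)+32\ell.\tag{11}$$
The same holds for the auxiliary estimates defined like $\theta_i$ but with $\Theta_0$ in place of $K$.

To verify (iv), put $\zeta=\langle\theta_i-\theta_*,a_i\rangle\in[-2,2]$ and let $\eta$ be the noise in $X_i$. Then $f_i(\theta_i)-f_i(\theta_*)=\zeta^2-2\eta\zeta$. Conditionally on the past,
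$$\mathbb Ee^{-(\zeta^2-2\eta\zeta)/4}\le\mathbb Ee^{-\zeta^2/8}\le e^{-\mathbb E\zeta^2/16}.$$
Apply Ville's inequality at level $\delta/(8n)$ to both sequences in each of the at most $n$ attempts.

**The fallback is valid.** For $\lambda$-exp-concave losses on a compact convex subset of $\mathbb R^d$, the exponentially weighted mean has regret at most $(d/\lambda)(1+\log(s+1))$ after $s$ losses (Hazan et al., 2007, Theorem 7). Here this is at most $32d\ell^2$.

Apply (11) to the auxiliary estimates. Its left side is nonnegative, so
$$L_s(\theta_*)\le\min_{\Theta_0}L_s+32d\ell^2+8\ell\le\min_{\Theta_0}L_s+\beta.$$
Thus $\theta_*$ always lies in the compact convex set $\mathcal C$. If $\mathcal C\cap K=\emptyset$, the minimax theorem gives
$$\max_q\min_{\theta\in\mathcal C}\langle\theta,x_q\rangle=\min_{\mathcal C}G>2g+\varepsilon.$$
Initially $x_p=0$ and $g=0$. Hence $\langle\theta_*,x_p\rangle\ge g$ throughout.

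**Prediction error.** If probing step $s$ is taken, then $\min_KL_{s-1}\le L_{s-1}(\theta_*)+\beta$. By (11) and the regret bound on $K$, the left side of (11) through step $s-1$ is at most $8\beta$. Step $s$ adds at most $4$, so the sum over the attempt is at most $9\beta$.

Put $v_i=(\theta_*-\theta_i)/\gamma$. We have $V(p_i)\preceq4\gamma V(q_i)$ and $\|\theta_*-\theta_i\|_{V_0}^2\le4\beta$. Therefore
$$\sum_i\|v_i\|_{M_{p_i}}^2\le\frac{4\beta T}{\gamma^2}+\frac{36\beta n}{\gamma}\le0.4\,T.\tag{12}$$
Since $\gamma\ge3$, Proposition 2 applies to the pair $(\theta_i/\gamma,v_i)$.

**Regret relative to $\mu_{\rm off}$.** By Proposition 2(a), homogeneity and $\theta_i\in K$,
$$-\frac{\langle\theta_*,x_{p_i}\rangle}{4\gamma}\le\frac14\Big(\varepsilon+\frac{2g+\varepsilon}\gamma\Big)\big(1+\|v_i\|_{M_{p_i}}^2\big)\le\frac{g+\varepsilon}2\big(1+\|v_i\|_{M_{p_i}}^2\big).$$
The fallback component of $q_i$ has nonnegative gain. By (12), every partial sum of $-\langle\theta_*,x_{q_i}\rangle$ within the attempt is therefore at most $(g+\varepsilon)T$.

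Now consider the running sum of $\langle\theta_*,x_q\rangle+\varepsilon$ over all steps, where $q$ is the distribution used in the step. The saving steps of an attempt add at least $(g+\varepsilon)T$ to it, so it never becomes negative. By Proposition 3, $R_t^{\rm off}\le\varepsilon t+C\ell^{3/2}$ until $\pi$ starts. An incomplete step contributes at most $4$.

The steps in line 3 add at least $gT\ge R$ to the running sum, so $\pi$ starts with a reserve of $3R$. Its online rewards are fresh, so its trajectory and the offline data have the joint law of an ordinary run, truncated. Except with probability $\delta$, every prefix of that run has regret at most $R$. By (1), it then adds at most $R$ to $R^{\rm off}$. This proves the first inequality.

**Regret relative to $\mu_*$.** Suppose an attempt takes all $T$ probing steps. By (12), some $i$ has $\|v_i\|_{M_{p_i}}^2<1/2$. Proposition 2(b) gives $G_*\le2\gamma R/n+4g+2\varepsilon$. Since $gT<R$ and $\varepsilon T\le R$,
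$$TG_*\le200\beta R+6R.$$
Only such attempts double $T$, and initially $TG_*\le2$. So every value of $T$ satisfies $TG_*\le500\beta R$.

Each finished attempt doubles either $T$ or $g+\varepsilon$. As $g\le2$ and $\varepsilon\ge1/n$, there are at most $C\ell$ attempts. Each lasts at most $6T$ rounds, and line 3 takes $3T$ more before $\pi$ starts. Hence the number $t_1$ of rounds played before $\pi$ satisfies $t_1G_*\le C\beta\ell R$. By (1),
$$R_n\le t_1G_*+\varepsilon n+C\ell^{3/2}+R\le Cd\ell^3R.\qquad\blacksquare$$

### D.2 Proof of Corollary 1

Play arbitrarily in round $1$. For $k\ge1$, in rounds $2^k,\dots,2^{k+1}-1$, run the policy of Theorem 2 for horizon $2^k$ with the original offline data. The failure probabilities sum to at most $\sum_k2\delta/(12(k+3)^2)\le\delta$. At most $\log_2n$ epochs have started by round $n$, and each has length at most $n$. Summing their guarantees proves the claim. $\blacksquare$
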